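# On Almost Stable Payoffs for Maximum Weight Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A payoff with respect to a matching in a graph with nonnegative edge weights divides the weight of each matching edge between its end vertices. An edge is a blocking pair if its end vertices together receive less than its weight. We ask how many blocking pairs can be unavoidable in a graph with $n$ vertices and $m$ edges. First we show that every maximum weight matching has a payoff with at most $4n\ln n+5n$ blocking pairs, computable in $O(nm+n^2\log n)$ time. Hence the core of a matching game can be made nonempty by deleting $O(n\log n)$ edges outside any prescribed maximum weight matching. Second we show that every matching game has an imputation with at most $n\ln(1+2m/n)$ blocking pairs. Third we determine the worst case up to constant factors. For $m\ge n$ and integer weights at most $W$, it is $\Theta(\min\{m,\,n\log n,\,n\log 2W\})$ for payoffs with respect to maximum weight matchings and $\Theta(\min\{n\log (2m/n),\,n\log 2W\})$ for imputations. For unrestricted weights the same bounds hold without the terms in $W$.

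## 1 Introduction

Suppose that a tennis club enters its members in a doubles tournament and insists on a line-up that maximizes the total expected prize money. Each team then divides its own prize. Two members of different teams have reason to complain if their shares add up to less than they would win together. Eriksson and Karlander [9] studied when all complaints can be avoided. Biró, Kern and Paulusma [4] let the club move money between teams, and proved that minimizing the number of complaints is NP-hard. In this paper we ask how large that minimum can be. Might a constant fraction of all pairs have to complain? And how much does the club gain, in the worst case, by moving money between teams? We need some terminology to make these questions precise.

**Matching games.** Let $G=(N,E)$ be a simple graph with $n$ vertices, $m$ edges and an edge weighting $w:E\to\mathbb R_+$. In the *matching game* $(N,v)$ on $G$, the value $v(S)$ of a set $S\subseteq N$ is the largest weight of a matching inside $S$. We write $x(S)=\sum_{i\in S}x_i$. An *imputation* is a vector $x\in\mathbb R_+^N$ with $x(N)=v(N)$. The set of *blocking pairs* of $x$ is
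$$B(x)=\{ij\in E\mid x_i+x_j<w(ij)\}.$$
The *core* consists of the imputations without blocking pairs. It is nonempty if $G$ is bipartite [18], and empty for a triangle with unit weights.

A *payoff* with respect to a matching $M$ is a vector $p\in\mathbb R_+^N$ with $p_i+p_j=w(ij)$ for all $ij\in M$ and $p_i=0$ for all unmatched $i$. We call $p$ *efficient* if $M$ has maximum weight. So the efficient payoffs are the imputations that need no side payments between pairs. Let $\beta_{\rm pay}(G)$ be the minimum of $|B(p)|$ over all efficient payoffs, and let $\beta_{\rm imp}(G)$ be the minimum of $|B(x)|$ over all imputations. Then $\beta_{\rm imp}(G)\le\beta_{\rm pay}(G)$.

Earlier work on these numbers is mainly algorithmic; see [2] for a survey. Biró et al. [3] prove hardness results for payoffs. Könemann, Larson and Steiner [14] approximate $\beta_{\rm imp}$ on sparse graphs with unit weights. Our starting point is a lemma in the hardness proof of [4], which gives $\beta_{\rm imp}(K_n)\ge (n-1)/2$ for odd $n$ and unit weights. For general weights we are not aware of an earlier superlinear lower bound or subquadratic upper bound on either number.

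**Connection to stabilizers.** A set $F\subseteq E$ is an *edge-stabilizer* if the matching game on $G-F$ has a nonempty core [5]. It is *weight-preserving* if deleting $F$ does not decrease $v(N)$. Koh and Sanità [13] approximate minimum edge-stabilizers of weighted graphs within a factor linear in the maximum degree. Their method isolates up to $n/3$ vertices, so it may delete quadratically many edges, and it may lose weight. Sanità and Verberk [16] show that preserving the weight can increase the size of a minimum edge-stabilizer by a factor $\Omega(n)$. The following observation links stabilizers to our question.

**Observation 1.** *If $p$ is an efficient payoff with respect to $M$, then $B(p)$ is a weight-preserving edge-stabilizer disjoint from $M$. Every edge-stabilizer has at least $\beta_{\rm imp}(G)$ edges.*

Indeed, $p$ lies in the core of the game on $G-B(p)$. Conversely, raising a core allocation of the game on $G-F$ to an imputation of $(N,v)$ leaves no blocking pairs outside $F$.

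**Our results and paper organization.** In Section 2 we use the optimal dual solution of Edmonds [8] to represent the edges of a maximum weight matching as axis-parallel segments in $\ell_1$-space. In Section 3 we choose one division point for each segment and obtain our main result: *every* maximum weight matching has a payoff with $O(n\log n)$ blocking pairs, whatever the weights are. We compute this payoff within the time bound given in [4] for testing core nonemptiness. For integer weights at most $W$ we also prove the bound $O(n\log 2W)$. In Section 4 we prove a bound for imputations that is better on sparse graphs. In Section 5 we show that all these bounds are tight up to constant factors.

For unrestricted weights, this answers both questions above. The worst case over all $n$-vertex graphs is $\Theta(n\log n)$, with or without side payments. On sparse graphs side payments do matter: with about $n\log n$ edges, they reduce the worst case from $\Theta(n\log n)$ to $\Theta(n\log\log n)$.

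Reading dual variables as widths of moats is an idea of Jünger and Pulleyblank [12]. Our counting argument uses random sampling in the manner of Clarkson and Shor [6], and Lemma 4 is an elementary relative of the total sensitivity bounds of Langberg and Schulman [15]. Blocking pairs have also been studied for roommates with preference lists and no payments [1,11]. The nested triples in Lemma 7 have the same shape as a construction of Glitzner and Manlove [11] for that model, but their argument does not cover payments.

Throughout, $\log$ has base 2, and $H_s=1+\frac12+\dots+\frac1s$.

## 2 The Geometry of a Maximum Weight Matching

A family of sets is *laminar* if any two members are nested or disjoint. We need the following classical theorem. The running time is due to Gabow and the integrality to Cunningham and Marsh; see also Schrijver [17].

**Theorem 1 ([7,8,10]).** *For every weighted graph there are a vector $y\in\mathbb R_+^N$, a laminar family $\mathcal L$ of odd subsets of $N$ of size at least three, and numbers $z_S>0$ for $S\in\mathcal L$, such that*
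$$y_i+y_j+\sum_{S\in\mathcal L:\ i,j\in S}z_S\ \ge\ w(ij)\qquad\text{for all }ij\in E,\tag{1}$$
$$y(N)+\sum_{S\in\mathcal L}z_S\frac{|S|-1}{2}=v(N).\tag{2}$$
*Such a solution can be computed in $O(nm+n^2\log n)$ time. If $w$ is integral, then there is one with $y$ and $z$ integral.*

We fix such a solution and a maximum weight matching $M$ with $k$ edges. We assume $k\ge1$, as otherwise there is nothing to prove. By complementary slackness, (1) is an equality for $ij\in M$, every unmatched vertex $i$ has $y_i=0$, and every $S\in\mathcal L$ contains exactly $(|S|-1)/2$ edges of $M$.

We add a point $o\notin N$, called the *origin*, that lies in no set of $\mathcal L$. A set *separates* two points if it contains exactly one of them. For $i,j\in N\cup\{o\}$, let $d(i,j)$ be half the sum of $z_S$ over the sets $S\in\mathcal L$ that separate $i$ and $j$. For $i\in N$, let
$$c_i=y_i+\tfrac12\sum_{S\in\mathcal L:\ i\in S}z_S .$$

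**Lemma 1.** *For all $i\in N$ we have $c_i\ge d(i,o)$, with equality if $i$ is unmatched. For all $ij\in E$ we have $c_i+c_j-d(i,j)\ge w(ij)$, with equality if $ij\in M$.*

*Proof.* We have $c_i=y_i+d(i,o)$, and $c_i+c_j-d(i,j)$ equals the left-hand side of (1). □

We denote the end vertices of $e\in M$ by $e^-$ and $e^+$, in either order. Let $\mathcal L_e$ consist of the sets in $\mathcal L$ that separate $e^-$ and $e^+$. At most one edge of $M$ leaves any $S\in\mathcal L$, so the families $\mathcal L_e$ are pairwise disjoint. We define $d_e$ in the same way as $d$, but using only the sets in $\mathcal L_e$. The *$e$-coordinate* of a point $i\in N\cup\{o\}$ is $\pi_e(i)=d_e(e^-,i)$. Note that $\pi_e(e^-)=0$ and $\pi_e(e^+)=d(e^-,e^+)$.

**Lemma 2.** *Let $i,j\in N\cup\{o\}$. Then $d_e(i,j)=|\pi_e(i)-\pi_e(j)|$ for all $e\in M$, and $\sum_{e\in M}d_e(i,j)\le d(i,j)$. Moreover, $\pi_e(f^-)=\pi_e(f^+)$ for distinct $e,f\in M$.*

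*Proof.* The last two statements hold because the families $\mathcal L_e$ are disjoint.

For $S\in\mathcal L_e$, let $\bar S$ be whichever of $S$ and $(N\cup\{o\})\setminus S$ contains $e^+$. The sets of $\mathcal L_e$ containing $e^+$ form a chain, and so do those containing $e^-$. A set of the first kind and a set of the second kind are not nested, so they are disjoint. It follows that the sets $\bar S$ form a single chain.

Now $\pi_e(i)$ is half the sum of $z_S$ over the family $\{S\in\mathcal L_e\mid i\in\bar S\}$. The families for $i$ and for $j$ are nested, and their difference consists of the sets in $\mathcal L_e$ that separate $i$ and $j$. This proves the first statement. □

By Lemma 2 we may write $\pi_e(f)$ for the common $e$-coordinate of the end vertices of an edge $f\in M\setminus\{e\}$. For distinct $e,f\in M\cup\{o\}$ we define
$$D(e,f)=\sum_{g\in M\setminus\{e,f\}}|\pi_g(e)-\pi_g(f)|.$$

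A vector $t\in\mathbb R^M$ is *admissible* if $|t_e-\pi_e(o)|\le D(e,o)$ for all $e\in M$. A *conflict* of $t$ is an unordered pair of distinct edges $e,f\in M$ with
$$|t_e-\pi_e(f)|+|t_f-\pi_f(e)|>D(e,f).\tag{3}$$
Given $t$, we define the *reductions*
$$r_{e^-}=t_e,\qquad r_{e^+}=\pi_e(e^+)-t_e\qquad(e\in M),$$
and $r_i=c_i$ for each unmatched vertex $i$.

**Lemma 3.** *If $t$ is admissible and has $C$ conflicts, then $p=c-r$ is a payoff with respect to $M$, and $|B(p)|\le 2C+2k$.*

*Proof.* By Lemma 1 the shares on each $e\in M$ add up to $w(e)$. Unmatched vertices receive 0. If $i$ is an end vertex of $e\in M$, then $r_i\le|t_e-\pi_e(i)|$. By admissibility and Lemma 2,
$$r_i\le |t_e-\pi_e(o)|+|\pi_e(o)-\pi_e(i)|\le D(e,o)+d_e(i,o)\le d(i,o).$$
So $r_i\le d(i,o)\le c_i$ for every vertex $i$, matched or not. Hence $p$ is a payoff.

By Lemma 1 every blocking pair $ij$ satisfies
$$r_i+r_j>d(i,j).\tag{4}$$

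First suppose that $i$ is unmatched. If no set of $\mathcal L$ contains both $i$ and $j$, then $d(i,j)=d(i,o)+d(j,o)\ge r_i+r_j$, contradicting (4). So $i$ and $j$ lie in the same maximal set of $\mathcal L$, and $i$ is the only unmatched vertex of this set. Thus $j$ is matched and determines $i$. This gives at most $2k$ blocking pairs.

Now suppose that $i$ and $j$ are end vertices of distinct edges $e,f\in M$, respectively. Then
$$r_i\le|t_e-\pi_e(f)|+d_e(i,j),\qquad r_j\le|t_f-\pi_f(e)|+d_f(i,j),$$
while $d(i,j)\ge d_e(i,j)+d_f(i,j)+D(e,f)$. So (4) implies (3). Finally, two disjoint blocking pairs between $e$ and $f$ would weigh more than $w(e)+w(f)$, which is impossible as $M$ has maximum weight. Hence each conflict accounts for at most two blocking pairs. □

## 3 Blocking Pairs of a Payoff

We start with two lemmas. The first says that a small set of points in $\ell_1$-space has few important coordinates.

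**Lemma 4.** *Let $X$ be a set of size $q\ge2$. For each $g$ in a finite set $J$, let $\pi_g:X\to\mathbb R$ and $\delta_g(a,b)=|\pi_g(a)-\pi_g(b)|$. Let $\delta=\sum_{g\in J}\delta_g$. Call $g$ dominant if $3\delta_g(a,b)>\delta(a,b)$ for some $a,b\in X$. Then at most $3q-4$ elements of $J$ are dominant.*

*Proof.* Let $T$ be a minimum spanning tree on $X$ with respect to $\delta$. For $g\in J$, let $\sigma_g$ be the sum of $\delta_g(a',b')/\delta(a',b')$ over the edges $a'b'$ of $T$ with $\delta(a',b')>0$. Then $\sum_{g\in J}\sigma_g\le q-1$.

Every edge on the path in $T$ between $a$ and $b$ has length at most $\delta(a,b)$. The triangle inequality along this path therefore gives $\delta_g(a,b)\le\sigma_g\,\delta(a,b)$. So every dominant $g$ has $\sigma_g>\frac13$, and fewer than $3(q-1)$ elements are dominant. □

**Lemma 5.** *Consider a finite list of nonempty closed bounded intervals such that every real number lies outside at least $\mu$ of them, where $\mu\ge0$ is an integer. Select each entry of the list independently with probability $\theta\in(0,1)$. Then the probability that some two selected intervals are disjoint is at least*
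$$\varphi_\mu(\theta)=1-(1-\theta)^\mu(1+\mu\theta).$$
*Moreover, $\int_0^1\varphi_\mu(\theta)\,\theta^{-2}\,d\theta=\mu$.*

*Proof.* Sort the list by nondecreasing right end point. With probability $(1-\theta)^\mu$, none of the first $\mu$ intervals is selected.

Let $s\le\mu$, and suppose that the $s$-th interval is the first one selected and that no two selected intervals are disjoint. Then every selected interval contains the right end point of the $s$-th. So the $s$-th interval is selected, while the at least $\mu$ intervals that miss this point are not. This has probability at most $\theta(1-\theta)^\mu$. Summing over $s$ proves the first statement.

The function $(1-(1-\theta)^{\mu+1})/\theta$ has derivative $-\varphi_\mu(\theta)/\theta^2$. It tends to $\mu+1$ as $\theta\to0$ and to 1 as $\theta\to1$. This proves the second statement. □

We are now ready for our main result.

**Theorem 2.** *Let $M$ be a maximum weight matching, with $k$ edges, of a weighted graph with $n$ vertices and $m$ edges. Then there is a payoff $p$ with respect to $M$ such that*
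$$|B(p)|\le 8kH_{2k}+2k\le 4n\ln n+5n .$$
*Such a payoff can be computed in $O(nm+n^2\log n)$ time.*

*Proof.* For $e\in M$ and $f\in(M\cup\{o\})\setminus\{e\}$ we define the interval
$$I_e(f)=\left[\pi_e(f)-\tfrac12D(e,f),\ \pi_e(f)+\tfrac12D(e,f)\right].$$
The *list* of $e$ consists of the $k-1$ intervals $I_e(f)$ with $f\in M\setminus\{e\}$, together with $k$ copies of $I_e(o)$. We let $t_e$ be a real number that lies outside as few entries of this list as possible, and we let $\mu_e$ be the number of entries that it misses. We prove three claims.

*Claim 1. The vector $t$ is admissible and has at most $\sum_{e\in M}\mu_e$ conflicts.*

The point $\pi_e(o)$ misses at most $k-1$ entries, whereas a point outside $I_e(o)$ misses at least $k$. So $t_e\in I_e(o)$, and $t$ is admissible. If $\{e,f\}$ is a conflict, then one of the two terms on the left of (3) exceeds $\frac12D(e,f)$. Hence $t_e\notin I_e(f)$ or $t_f\notin I_f(e)$. This proves Claim 1.

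We say that a set $X\subseteq M\cup\{o\}$ *splits* an edge $e\in M$ if $I_e(f)\cap I_e(f')=\emptyset$ for some $f,f'\in X\setminus\{e\}$.

*Claim 2. A nonempty set $X$ splits at most $4(|X|-1)$ edges.*

This is clear if $|X|=1$, so let $q=|X|\ge2$. Put $J=M\setminus X$. Each $\pi_g$ with $g\in J$ is defined on all of $X$, so we may use the notation of Lemma 4. Suppose that $e\in J$ and that $I_e(f)$ and $I_e(f')$ are disjoint for some $f,f'\in X$. Every $g\in J\setminus\{e\}$ contributes to both $D(e,f)$ and $D(e,f')$. By the triangle inequality,
$$2\delta_e(f,f')>D(e,f)+D(e,f')\ge\sum_{g\in J\setminus\{e\}}\delta_g(f,f').$$
So $e$ is dominant. By Lemma 4, $X$ splits at most $3q-4$ edges of $J$. At most $q$ edges of $M$ lie outside $J$. This proves Claim 2.

*Claim 3. $\sum_{e\in M}\mu_e\le4kH_{2k}$.*

Take the $k$ edges of $M$ and $k$ copies of $o$, and select each of these $2k$ items independently with probability $\theta\in(0,1)$. Let $X\subseteq M\cup\{o\}$ be the set of elements selected at least once. By Lemma 5, applied to the list of $e$, the set $X$ splits $e$ with probability at least $\varphi_{\mu_e}(\theta)$.

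The expected size of $X$ is $k\theta+1-(1-\theta)^k$, and $X$ is nonempty with probability $1-(1-\theta)^{2k}$. The expectation of $\max\{|X|-1,0\}$ is the difference of these two numbers. So Claim 2 yields
$$\sum_{e\in M}\varphi_{\mu_e}(\theta)\le4\left(k\theta-(1-\theta)^k+(1-\theta)^{2k}\right)=4\theta\sum_{s=k}^{2k-1}\left(1-(1-\theta)^s\right).$$
We divide by $\theta^2$ and integrate over $(0,1)$. By Lemma 5 the left-hand side becomes $\sum_e\mu_e$. As $\int_0^1(1-(1-\theta)^s)\,\theta^{-1}d\theta=H_s$, the right-hand side becomes $4\sum_{s=k}^{2k-1}H_s\le4kH_{2k}$. This proves Claim 3.

The bound on $|B(p)|$ follows from Claims 1 and 3 and Lemma 3, using $2k\le n$ and $H_n\le\ln n+1$.

It remains to bound the running time. We compute $y$, $\mathcal L$ and $z$ by Theorem 1. The function $d^*=\sum_{e\in M}d_e$ is a path distance in the tree that represents $\mathcal L$. This tree has $O(n)$ nodes, so all values of $d^*$ can be found in $O(n^2)$ time. By Lemma 2, for $i\in N\cup\{o\}$ and distinct $e,f\in M$,
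$$2\pi_e(i)=d^*(e^-,i)-d^*(e^+,i)+d^*(e^-,e^+),$$
$$D(e,f)=d^*(e^-,f^-)-\pi_e(f)-\pi_f(e),\qquad D(e,o)=d^*(e^-,o)-\pi_e(o).$$
Thus all lists can be built in $O(n^2)$ time. We find each $t_e$ in $O(n\log n)$ time by sorting the end points in its list. This completes the proof of Theorem 2. □

For bounded integer weights we can use a simpler rule, which charges $z_S/2$ to the vertex of $S$ that is not matched inside $S$.

**Theorem 3.** *If all weights are integers not exceeding $W$, then every maximum weight matching with $k$ edges has a payoff with at most $2k\log(W+1)+2k$ blocking pairs.*

*Proof.* We take $y$ and $z$ integral and put $t_e=\pi_e(o)$, which is admissible. For distinct $e,f\in M$, let $\mathcal C(e,f)$ consist of the sets in $\mathcal L_e$ that contain both end vertices of $f$. Then $a(e,f):=|t_e-\pi_e(f)|$ is half the sum of $z_S$ over $\mathcal C(e,f)$.

A set in $\mathcal C(e,f)$ and a set in $\mathcal C(f,e)$ would intersect without being nested. So one of $a(e,f)$ and $a(f,e)$ is zero, and every conflict can be written as $\{e,f\}$ with $a(e,f)>D(e,f)$.

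Fix $f$, and let $e_1,\dots,e_s$ be the edges $e$ satisfying this inequality. The families $\mathcal C(e_l,f)$ are nonempty and pairwise disjoint, and all lie in the chain of sets containing $f$. Each is a consecutive part of this chain, because the number of end vertices of $e_l$ in a set is nondecreasing along the chain. We number these parts from the smallest sets upwards.

Let $l<l'$ and $S\in\mathcal C(e_l,f)$. Then $S$ lies inside a set containing only one end vertex of $e_{l'}$, and $S\notin\mathcal L_{e_{l'}}$. So $S$ contains neither end vertex of $e_{l'}$ and separates $e_{l'}$ from $f$. Hence
$$a(e_{l'},f)>D(e_{l'},f)\ge\sum_{l<l'}a(e_l,f).$$
Each of the integers $2a(e_l,f)$ thus exceeds the sum of the earlier ones, so their total is at least $2^s-1$. Equality in (1) for $f$ shows that this total is at most $w(f)\le W$. Therefore $s\le\log(W+1)$, and we apply Lemma 3. □

This simpler rule cannot replace the one in Theorem 2. Take the complete graph on $a_1,b_1,\dots,a_k,b_k$. For $2\le l\le k$, let $S_l=\{a_1,b_1,\dots,a_{l-1},b_{l-1},a_l\}$ and $z_{S_l}=2\cdot3^l$. Put $y=0$ and define $w$ by equality in (1). The matching $\{a_1b_1,\dots,a_kb_k\}$ attains the left-hand side of (2), so it has maximum weight. The rule gives $r\ge0$ and $r_{a_l}=3^l>d(a_l,j)$ for every other vertex $j\in S_l$. This creates at least $k(k-1)$ blocking pairs.

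## 4 Blocking Pairs of an Imputation

If side payments are allowed, then any vertex of $S$ can be charged $z_S/2$. We choose this vertex at random.

**Theorem 4.** *Every matching game on a graph with $n$ vertices and $m$ edges has an imputation $x$ with*
$$|B(x)|\le\sum_{i\in N}\left(H_{\deg(i)+1}-1\right)\le n\ln\left(1+\frac{2m}{n}\right).$$

*Proof.* Order $N$ uniformly at random. Let $x_i$ be $c_i$ minus half the sum of $z_S$ over the sets $S\in\mathcal L$ whose first vertex is $i$. Then $x\ge y\ge0$, and $x(N)=v(N)$ by (2). So $x$ is an imputation.

Let $ij\in E$. If no set of $\mathcal L$ contains both $i$ and $j$, then $x_i+x_j\ge y_i+y_j\ge w(ij)$. Otherwise let $S_{ij}$ be the smallest such set. If neither $i$ nor $j$ is first in $S_{ij}$, then neither is first in any set containing both, and (1) shows that $ij$ is not blocking. So $ij$ is blocking with probability at most $2/|S_{ij}|$. We assign half of this bound to each end vertex.

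For fixed $i$ the sets $S_{ij}$ form a chain. If we sort the relevant neighbors $j$ by $|S_{ij}|$, then the set of the $l$-th neighbor contains $i$ and the first $l$ neighbors. Hence $i$ is assigned at most $\sum_{l=1}^{\deg(i)}\frac1{l+1}=H_{\deg(i)+1}-1$. This bounds the expectation of $|B(x)|$, so some order gives the first inequality. The second follows from $H_s-1\le\ln s$ and the concavity of the logarithm. □

## 5 Games with Many Blocking Pairs

We give one construction for payoffs and one for imputations.

**Lemma 6.** *For every $h\ge1$ there is a graph $G_h$ with $n_h=2^{h+2}-2$ vertices, at most $(h+1)n_h$ edges and positive integer weights at most $2^{h+1}$, such that*
$$\beta_{\rm pay}(G_h)\ge(h-1)2^h+1\ge hn_h/8.$$

*Proof.* Let $G_0$ be a single edge, which we call *special*. We obtain $G_h$ from two disjoint copies of $G_{h-1}$ by adding a new special edge $ab$, joining $a$ to all vertices of the first copy, and joining $b$ to all vertices of the second. By induction, $G_h$ has $n_h$ vertices and at most $hn_h$ edges that are not special. The edge $ab$ is a bridge with two odd sides. So, again by induction, the special edges form the only perfect matching $M$.

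Let $k=n_h/2=2^{h+1}-1$. We give the special edges of $G_h$ weight $k$ and all other edges weight $k+1$. Then $M$ has weight $k^2$, and every other matching has weight at most $(k-1)(k+1)$. So $M$ is the only maximum weight matching.

Given a payoff, we mark on each special edge one end vertex that receives at most $k/2$. Every edge between two marked vertices is blocking. Let $s_h$ be the minimum number of such edges over all ways of marking. The marked end vertex of $ab$ is adjacent to all $2^h-1$ marked vertices in one copy of $G_{h-1}$. Hence $s_0=0$ and $s_h=2s_{h-1}+2^h-1$, which gives $s_h=(h-1)2^h+1$. □

For imputations we must also exclude gains from moving money between components. We therefore treat disjoint unions directly.

Let $T_h$ be the complete graph on $\{0,1,2\}^h$. A *block of level $l$* is a set of $3^l$ vertices that agree in their first $h-l$ coordinates. If $l$ is the lowest level of a block containing two distinct vertices $i$ and $j$, then we put
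$$w(ij)=3^{h+1}-3^l=\sum_{s=l}^h2\cdot3^s .$$

**Lemma 7.** *Let $h\ge9$, and let $G$ be a disjoint union of copies of $T_h$ with $n$ vertices in total. Then $\beta_{\rm imp}(G)\ge hn/72$.*

*Proof.* There are $n/3^s$ blocks of level $s$, and each contains at most $(3^s-1)/2$ edges of a matching. Hence
$$v(N)\le\sum_{s=1}^h n(3^s-1)=n\left(\frac{3^{h+1}-3}{2}-h\right).$$
Let $x$ be an imputation, and put $r_i=\frac123^{h+1}-x_i$. Then $r(N)\ge(h+\frac32)n$, and $r_i<2\cdot3^h$ for all $i$. Two distinct vertices $i,j$ in a common block of level $l$ form a blocking pair whenever $r_i+r_j>3^l$. Let $b(i)$ be the number of blocking pairs that contain $i$.

For $\tau>0$, let $A_\tau=\{i\mid r_i>\tau\}$ and $C_\tau=\{i\mid r_i<-\tau/2\}$. Then
$$r(N)=\int_0^\infty\left(|A_\tau|-\tfrac12|C_\tau|\right)d\tau.\tag{5}$$

*Claim. For $\tau\ge6$, the integrand in (5) is at most the number of vertices $i$ with $b(i)>\tau/18$.*

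If $\tau\ge2\cdot3^h$, then $A_\tau$ is empty. Otherwise $2\cdot3^l\le\tau<2\cdot3^{l+1}$ for some $l$ with $1\le l<h$. Consider a block $Q$ of level $l$.

If $|C_\tau\cap Q|\ge\frac23|Q|$, then $|A_\tau\cap Q|\le\frac13|Q|\le\frac12|C_\tau\cap Q|$, so the contribution of $Q$ is not positive. Otherwise, more than $3^{l-1}$ vertices $j$ of $Q$ lie outside $C_\tau$. For each such $j$ and each $i\in A_\tau\cap Q$ we have $r_i+r_j>\tau/2\ge3^l$. So every $i\in A_\tau\cap Q$ has $b(i)\ge3^{l-1}>\tau/18$. Summing over the blocks of level $l$ proves the claim.

For $\tau<6$ the integrand is at most $n$. We conclude that
$$\left(h+\tfrac32\right)n\le6n+18\sum_{i\in N}b(i)=6n+36|B(x)|.$$
Hence $|B(x)|\ge(h-\frac92)n/36\ge hn/72$. □

Let $\beta_{\rm pay}(n,m,W)$ and $\beta_{\rm imp}(n,m,W)$ be the maxima of $\beta_{\rm pay}(G)$ and $\beta_{\rm imp}(G)$ over all graphs with at most $n$ vertices, at most $m$ edges and integer weights at most $W$. We write $W=\infty$ if arbitrary nonnegative real weights are allowed.

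**Theorem 5.** *Let $n\ge3$ and $n\le m\le\binom n2$, and let $W$ be a positive integer or $\infty$. Then, with absolute constants,*
$$\beta_{\rm pay}(n,m,W)=\Theta\big(\min\{m,\ n\log n,\ n\log 2W\}\big),$$
$$\beta_{\rm imp}(n,m,W)=\Theta\big(\min\{n\log(2m/n),\ n\log 2W\}\big).$$

*Proof.* The upper bounds follow from Theorems 2, 3 and 4, together with $\beta_{\rm imp}(G)\le\beta_{\rm pay}(G)\le m$.

For the lower bounds, first take $q=\lfloor n/3\rfloor$ disjoint triangles with unit weights. An imputation distributes $q$ in total, and a triangle without a blocking pair receives at least $\frac32$. So at least $q/3$ triangles contain a blocking pair, and both maxima are $\Omega(n)$.

Let $\lambda=\min\{m/n,\log n,\log 2W\}$. If $\lambda<6$, then the triangles prove the first bound. Otherwise put $h=\lfloor\lambda\rfloor-2\ge\lambda/2$. Then $n_h\le n$, $(h+1)n\le m$ and $2^{h+1}\le W$. So the union of $\lfloor n/n_h\rfloor$ copies of $G_h$ is allowed, and it has at least $n/2$ vertices. An efficient payoff restricts to an efficient payoff on each copy. By Lemma 6 it has at least $hn/16\ge\lambda n/32$ blocking pairs.

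Let $\rho=\min\{2m/n,2W\}$ and $h=\lfloor\log_3\rho\rfloor-2$. If $h<9$, then the triangles prove the second bound. Otherwise we have $3^h\le2m/n\le n$ and $3^{h+1}\le W$. So the union of $\lfloor n/3^h\rfloor$ copies of $T_h$ is allowed, and it has at least $n/2$ vertices. By Lemma 7 every imputation has at least $hn/144=\Omega(n\log\rho)$ blocking pairs. □

Observation 1 and Theorems 2 and 5 give the following consequence.

**Corollary 1.** *For every maximum weight matching $M$ of a weighted $n$-vertex graph, an edge-stabilizer that is disjoint from $M$ and has $O(n\log n)$ edges can be computed in $O(nm+n^2\log n)$ time. There are weighted $n$-vertex graphs in which every edge-stabilizer, weight-preserving or not, has $\Omega(n\log n)$ edges.*

## 6 Future Research

We have not determined the leading constants. Theorem 2 gives $(4+o(1))\,n\ln n$ for efficient payoffs, whereas the graphs $G_h$ force $(\frac14-o(1))\,n\log n$, which is about $0.36\,n\ln n$. It would be interesting to close this gap, and to know whether the constant for imputations is strictly smaller. We would also like to know whether Theorem 2 extends to games in which a player may have several partners (see [2]), with a bound that does not depend on the capacities.
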